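# The complexity of steepest descent with nonmonotone line search on strongly convex functions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonmonotone line search accepts steps that raise the objective, in the hope of passing more quickly through a narrow curved valley. We determine the best worst-case rate that this allows for steepest descent on smooth strongly convex functions with large condition number $\kappa$, in any fixed dimension $n\ge 9$. Every deterministic line search that keeps its iterates in the initial level set needs $\Omega(\kappa^{1/3})$ iterations to halve the objective gap, even if it knows the function along each whole search line. A monotone one needs $\Omega(\kappa^{1/2})$. Conversely, for every $n$, given the convexity and Lipschitz constants, we construct step-sizes that satisfy the nonmonotone Armijo condition with memory $M=O(\kappa^{1/3}\log^{n+32}\kappa)$ and reduce the gap by the factor $2^{-j}$ in $jM$ iterations. So $1/3$ is the optimal exponent, and no deterministic monotone line search attains it. The constants in the upper bound depend on $n$ and are very large.

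**Keywords** Unconstrained optimization · Nonmonotone line search · Convergence rate · Lower bounds

**Mathematics Subject Classifications (2020)** 90C25 · 90C60 · 65K05

## 1 Introduction

Let $f:R^n\to R$ be strongly convex with Lipschitz continuous gradient $g$ and condition number $\kappa$. The steepest descent method for

$$\min f(x),\quad x\in R^n, \tag{1}$$

is the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\quad \alpha_k\ge0. \tag{2}$$

Here $g_k=g(x_k)$. We write $f_k=f(x_k)$ and $f^*=\min f$. The step-size is usually required to pass one of the following tests.

(a) **Monotone.** The step satisfies $f_{k+1}\le f_k$. Exact minimization and the rules of Armijo [3], Goldstein and Wolfe are of this kind.

(b) **Nonmonotone Armijo [15].** For a memory $M\ge0$ and $\sigma\in(0,\frac12]$,

$$f_{k+1}\le\max_{0\le j\le\min(k,M)}f_{k-j}-\sigma\alpha_k\|g_k\|^2. \tag{3}$$

Zhang and Hager [23] replace the maximum by an average.

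(c) **Modified nonmonotone Armijo [22].** For an estimate $L_k$ of the Lipschitz constant, $\alpha_k\le1/L_k$ and $\nu\in[0,2)$,

$$f_{k+1}\le\max_{0\le j\le\min(k,M)}f_{k-j}-\sigma\alpha_k\big(1-\tfrac12\nu\alpha_kL_k\big)\|g_k\|^2. \tag{4}$$

Shi and Wang [22] introduced (c) to obtain longer steps in narrow curved valleys, and combined it with estimates of Barzilai–Borwein type [4, 21]. They asked for better estimates $L_k$ and for guidance on choosing $M$ in relation to $n$. Two basic questions lie behind these. How fast can such a method be in dimension $n$, with the best trial steps and the best memory? Is it faster than the best monotone method?

The usual analyses [6, 7, 14, 22] show that nonmonotone line searches retain guarantees of the monotone type, but they show no gain. Exact line search needs of order $\kappa$ iterations to halve the gap [10]. With no acceptance test, and uniformly in $n$, the silver step-sizes need $O(\kappa^{0.7865})$ iterations [1]. Their exponent is optimal for predetermined steps [16], and adaptive steps improve it to $40/51$ [11]. Momentum gives $O(\kappa^{1/2})$ [20]. The classical lower bound $\Omega(\kappa^{1/2})$ requires a dimension that grows with $\kappa$, and for fixed $n$ cutting plane methods need only $O(\log\kappa)$ evaluations [19].

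We answer both questions for deterministic rules, fixed $n\ge9$ and large $\kappa$.

| Line search | Worst-case iterations to halve $f_0-f^*$ |
|---|---|
| any monotone rule | $\Omega(\kappa^{1/2})$ |
| any rule with $f_k\le f_0$, including (b) and (c) with any $M$ | $\Omega(\kappa^{1/3})$ |
| the rule of Section 5, which satisfies (3) for large $M$ | $O(\kappa^{1/3}\log^{n+32}\kappa)$ |

We know of no earlier polynomial lower bound for all these line searches in a fixed dimension. We also know of no earlier guarantee below $\kappa^{1/2}$ for (2) under such a test.

Several tools come from elsewhere. The lower bound uses a resisting oracle [19]. Our tube construction lets that oracle reuse directions, which keeps the dimension fixed. The upper bound alternates long steps with corrections, as in the ravine method [12] and in the local analysis of [9]. The corrections use geometrically decreasing normalized steps [13] and nested step scales (compare [17]). Lemma 4.1 is a perturbed form of the length estimate for self-contracted curves [8, 18].

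Section 2 fixes the class of methods. Section 3 proves the lower bounds. Section 4 constructs the correction procedure, and Section 5 proves the upper bound.

## 2 Nonmonotone line search methods

We assume the following.

- (H1) $f$ is $\mu$-strongly convex on $R^n$, with $\mu>0$.
- (H2) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

Let $\mathcal F$ be the class of these functions, and let $\kappa=L/\mu$.

**Algorithm (A)** Start from $x_0$ with $k:=0$.

Step 1. Inspect $f$ and $g$ at any points of the line $\{x_k-\alpha g_k:\alpha\in R\}$.

Step 2. Choose $\alpha_k\ge0$ and define $x_{k+1}$ by (2).

Step 3. Set $k:=k+1$ and return to Step 1.

A *line search rule* determines $\alpha_k$ from $n,\mu,L,x_0$ and the values of $f$ and $g$ on the current line and all earlier lines. It is deterministic, and its number of evaluations is not limited. It is *confined* if $f_k\le f_0$ for all $k$ and all $f\in\mathcal F$. It is *monotone* if $f_{k+1}\le f_k$ always holds.

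*Remark 2.1* Every rule satisfying (a), (b) or (c) is confined, whatever its memory and trial steps. In particular, this covers the steepest descent methods of [22] with each of the six estimates $L_k$ proposed there.

## 3 Lower bounds

**Theorem 3.1** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $n\ge9$ and $\kappa\ge\kappa_0$. For every confined rule and every $x_0$, there is an infinitely differentiable $f\in\mathcal F$ such that*

$$f_k-f^*\ge0.9\,(f_0-f^*)>0 \tag{5}$$

*for all $k\le c\kappa^{1/3}$. If the rule is monotone, $f$ can be chosen so that (5) holds for all $k\le c\kappa^{1/2}$.*

The function has a thin tube with a steep wall. Inside the tube, a weak transverse force keeps turning. A long step is possible only where the wall balances this force, and the method will never reach such a point.

By translation and scaling, take $x_0=0$ and $\mu=\frac12$. Write $x=(w,z)\in R\times R^{n-1}$. In this section $C$ denotes absolute constants. For an integer $N\ge1$ and a small absolute constant $c_1$, put

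$$h=\frac1{1000N},\quad \vartheta=c_1\sqrt h,\quad r=2.5\,\vartheta h,\quad \lambda_0=\frac1{250h}.$$

Then $\lambda_0r=\vartheta/100$. Put $K=10^6/r^2$ for a confined rule and $K=10^6h/r^2$ for a monotone rule. In both cases $K\ge(c_1h)^{-2}$.

Fix three smooth functions:

- $\chi$ has values in $[0,1]$, equals $1$ on $[0,1.01]$ and vanishes on $[1.02,\infty)$.
- $q$ vanishes on $[0,1]$, satisfies $0\le q''\le1$, and has $q''=1$ on $[1.001,\infty)$.
- $\psi:[0,1]\to[0,\pi/2]$ equals $0$ near $0$ and $\pi/2$ near $1$.

Let $v_0,v_1,\dots$ be unit vectors in $R^{n-1}$ with $v_j\perp v_{j+1}$. Call $[jh,(j+1)h)$ *cell $j$*, and on it define

$$u(w)=\cos\psi(w/h-j)\,v_j+\sin\psi(w/h-j)\,v_{j+1}.$$

Put $u(w)=v_0$ for $w<0$, and let

$$f(w,z)=\tfrac12(w-1)^2+\tfrac12\lambda_0\|z\|^2+\vartheta\,\chi(\|z\|/r)\,u(w)^Tz+Kr^2q(\|z\|/r). \tag{6}$$

**Lemma 3.1** *If $c_1$ is small enough, then $\frac12I\preceq\nabla^2f\preceq CK\,I$ for every choice of the $v_j$.*

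*Proof* We have $\|u'\|\le C/h$ and $\|u''\|\le C/h^2$. Consider the Hessian of the third term of (6). Its $ww$ entry has size at most $C\vartheta r/h^2\le Cc_1^2$. Its $wz$ block has norm at most $C\vartheta/h\le Cc_1\sqrt{\lambda_0}$. For small $c_1$, these two contributions are dominated by $\frac12\mathrm{diag}(1,\lambda_0I)$.

Its $zz$ block vanishes unless $1.01r\le\|z\|\le1.02r$, and there it has norm at most $C/h$. The $zz$ block of the last term of (6) lies between $0$ and $KI$, and is at least $(K/200)I$ on that shell. Since $K/200\ge C/h$ and $\lambda_0\ge4$, the claim follows. □

Let $\Pi$ be the projection onto the ball $\|z\|\le r$. Call a point *regular* if

$$0\le w\le0.005,\quad \|z\|\le1.01r,\quad |u(w)^T\Pi z|\le0.81r. \tag{7}$$

At a regular point, $|\vartheta u'(w)^Tz|\le C\vartheta^2\le0.005$, so $0.99\le-\partial_wf\le1.005$. A step of size $\alpha$ therefore increases $w$ by between $0.99\alpha$ and $1.005\alpha$. It moves $z$ to

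$$z(\alpha)=(1-\alpha\lambda)z-\alpha\vartheta u(w), \tag{8}$$

where $\lambda$ is a scalar, equal to $\lambda_0$ if $\|z\|\le r$.

**Lemma 3.2** *At a regular point, every $\alpha\ge0$ satisfies*

$$\alpha\le4.6\,h\max\{1.02,\ \|z(\alpha)\|/r\}. \tag{9}$$

*In particular, if $\|z(\alpha)\|\le1.02r$, then $w$ increases by less than $5h$.*

*Proof* If $\|z\|\le r$, then $u^Tz(\alpha)\le0.81r-0.99\alpha\vartheta$. Hence $0.99\alpha\vartheta\le\|z(\alpha)\|+0.81r$.

If $\|z\|>r$, the component of $u$ orthogonal to $z$ has norm at least $\sqrt{1-0.81^2}>0.58$. Hence $0.58\alpha\vartheta\le\|z(\alpha)\|$.

Since $r/\vartheta=2.5h$, both cases give (9). □

*Proof of Theorem 3.1* We choose the $v_j$ while the method runs. Suppose that $w_k$ lies in cell $i$. Before the line search at $x_k$, choose in turn each vector $v_j$, $j\le i+6$, that has not yet been chosen. Take it orthogonal to $z_k$ and to those of $v_{j-6},\dots,v_{j-1}$ that exist. These are at most seven conditions, and $n-1\ge8$.

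We show by induction that $x_k$ is regular and $w_k\le5hk$ for $k\le N$. This is clear for $k=0$. Suppose that it holds up to some $k<N$.

By Lemma 3.2, each point of the current line has either $\|z\|>1.02r$ or $w<(i+6)h$. So later choices of the $v_j$ do not affect $f$ near this line. Thus $\alpha_k$ is determined, and it passes the rule's test for every completion of the sequence $(v_j)$.

*The new iterate stays in the tube.* Suppose that $\rho=\|z_{k+1}\|/r>1.01$. For a confined rule,

$$f_{k+1}\ge10^6q(1.01)-1.02\vartheta r>\tfrac12=f_0,$$

which is impossible.

For a monotone rule, let $l\le k$ be the last index with $\|z_l\|\le1.005r$. By (9), $\alpha_l\le4.7h\rho$. For $l<t\le k$ we have $\|\nabla_zf(x_t)\|\ge Krq'(1.005)-\vartheta\ge Kr/300$. Hence $\alpha_t\le600\rho/K\le600\rho h^2$. Since $Nh=10^{-3}$, it follows that $w_{k+1}-w_l\le6h\rho$. Now $f_{k+1}\le f_l$ gives

$$10^6h\,\big(q(\rho)-q(1.005)\big)\le6h\rho+3\vartheta r\le7h\rho.$$

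But $q(\rho)-q(1.005)\ge0.004(\rho-1.005)\ge10^{-5}\rho$, a contradiction.

So $\|z_{k+1}\|\le1.01r$ in both cases, and $w_{k+1}\le5h(k+1)\le0.005$.

*The new iterate is not aligned with the force.* Let $w_{k+1}$ lie in cell $j$, and let $l$ be the first index with $w_l\ge(j-1)h$. The vector $v_j$ is chosen at some iteration $k_0\le l$, at which the cell index is at least $j-6$. The steps from $k_0$ to $l$ start in cells $j-6,\dots,j-2$. By (8), $z_l$ lies in the span of $z_{k_0},v_{j-6},\dots,v_{j-1}$, so $z_l\perp v_j$. In the same way, $z_l\perp v_{j+1}$.

Put $V(z)=|u(w_{k+1})^T\Pi z|$. This function is 1-Lipschitz, and $V(z_l)=0$. In each step (8),

$$V((1-\alpha\lambda)z)\le V(z).$$

For $\|z\|\le r$ this holds because $0\le\alpha\lambda_0\le1$. For $\|z\|>r$ it holds because $\Pi$ maps every multiple of $z$ into the segment $[-\Pi z,\Pi z]$. Therefore

$$V(z_{k+1})\le\vartheta\sum_{t=l}^k\alpha_t\le\frac{2h\vartheta}{0.99}<0.81r.$$

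This completes the induction.

Choose the remaining $v_j$ in any admissible way. For $k\le N$ we have $f_k\ge0.495-1.02\vartheta r$. Also $f_0=\frac12$ and $-1.02\vartheta r\le f^*\le0$. This proves (5).

Finally, $K\le CN^3$ for a confined rule and $K\le CN^2$ for a monotone rule. Take the largest $N$ for which the bound of Lemma 3.1 is at most $L$. □

## 4 A correction procedure

A *walk* is a finite sequence $y_{k+1}=y_k+\lambda_kd_k$ in $R^n$, with $\lambda_k>0$ and $\|d_k\|=1$, together with real *heights* $h_k$. Between the indices $j$ and $k$, its *length* $\ell(j,k)$ is the sum of the $\lambda_i$, and its *energy* $Q(j,k)$ is the sum of the $\lambda_i^2$. The walk is *$\eta$-descending* if

$$h_j\le h_k\ \Longrightarrow\ d_k^T(y_j-y_k)\ge-\eta\,\ell(j,k). \tag{10}$$

Normalized gradient steps on a convex function form a $0$-descending walk. Section 5 needs $\eta>0$, because there the walk is observed in a moving frame.

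Suppose that $h_j\le h_k$ and $\ell(j,k)\le\bar\ell$ for $a\le k<b$. Expanding squares in (10) gives

$$\|y_b-y_j\|^2\le\|y_a-y_j\|^2+Q(a,b)+2\eta\,\ell(a,b)\,\bar\ell. \tag{11}$$

**Lemma 4.1** *There is an integer $A\ge3$, depending only on $n$, with the following property. Put $\epsilon=1/(640(n+1)A^2)$. Let an $\eta$-descending walk consist of $N$ consecutive blocks. Suppose that each block has diameter at least $s>0$, energy at most $\epsilon s^2$ and length at most $\Gamma s$, where $\eta\Gamma^2\le\epsilon$. Then block $i$ contains a lowest point of the first $i$ blocks, and the walk has diameter at least $Ns/A$.*

*Proof* Take $s=1$. Let $c=(8(n+1))^{-1/2}$, let $\mathcal V$ be a finite $c$-net of the unit sphere, and choose $A\ge24|\mathcal V|/c$.

Let $q_0=y_0$, and let $q_i$ be the last lowest point of the first $i$ blocks. By induction, $q_i$ lies in block $i$. Otherwise $q_i=q_{i-1}$, and (11) puts all of block $i$ within $\sqrt{10\epsilon}<\frac12$ of this point.

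By (11) again, block $i$ lies within $(\|q_i-q_{i-1}\|^2+10\epsilon)^{1/2}$ of $q_i$. Hence $\|q_i-q_{i-1}\|\ge\frac13$. For $i<j\le l$, (11) also gives

$$\|q_j-q_l\|^2\le\|q_i-q_l\|^2+10\epsilon(j-i)(l-i). \tag{12}$$

From these two facts we prove $\|q_l-q_i\|\ge(l-i)/A$ by induction on $l-i$. After relabelling, it suffices to treat $i=0$ and $l=N\ge2$. By (12) and the induction hypothesis,

$$\frac N{2A}\le\|q_0-q_{N-1}\|\le2\|q_0-q_N\|+N\sqrt{10\epsilon}.$$

So the weaker bound $\|q_j-q_i\|\ge(j-i)/(8A)$ holds for all pairs. The last term of (12) is therefore at most $\|q_j-q_i\|\,\|q_l-q_i\|/(n+1)$.

This has two consequences for each $i<N$. First, taking $j=i+1$ and using the triangle inequality gives $\|q_l-q_i\|\ge\frac1{12}$ for all $l>i$. Second, the unit vectors along $q_l-q_i$, $l>i$, have pairwise inner products at least $-1/(2(n+1))$.

By Carathéodory's theorem, the least-norm point of their convex hull has squared norm at least $1/(2(n+1))=4c^2$. Its direction has inner product at least $2c$ with each of them. Thus some $\xi_i\in\mathcal V$ satisfies

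$$\xi_i^T(q_l-q_i)\ge c/12\quad\text{for all }l>i.$$

One vector of $\mathcal V$ serves at least $N/|\mathcal V|$ indices. If $i_1$ is the first of them, adding the increments gives $\|q_N-q_{i_1}\|\ge cN/(12|\mathcal V|)\ge2N/A$. By (12), $\|q_N-q_0\|\ge2N/A-N\sqrt{10\epsilon}\ge N/A$. □

We next choose constants. Put $\nu_0=\frac12$ and $\Gamma_0=0$. For $m=1,\dots,n$ in turn, choose $c_m\in(0,1)$ with the following property:

> If unit vectors $u,d^1,\dots,d^m$ lie within distance $c_m$ of one $m$-dimensional subspace, and $\mathrm{dist}(d^{j+1},\mathrm{span}\{d^1,\dots,d^j\})\ge\nu_j$ for $0\le j<m$, then $\max_j|u^Td^j|\ge c_m$.

Such a constant exists by compactness. Otherwise a limit would give a unit vector orthogonal to a basis of a subspace containing it. Then put

$$K_m=\Big\lceil\frac{2048m}{c_m^2\epsilon}\Big\rceil,\quad \Gamma_m=4AmK_m(\Gamma_{m-1}+1),\quad \nu_m=\frac{c_m}{8\Gamma_m}.$$

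Finally, put $\Gamma=\Gamma_n$ and $\eta=\epsilon/\Gamma^2$. Fix an integer $G$ that is at least $2nK_m/\epsilon$ and at least $16\Gamma/c_m$ for every $m$.

The following procedure sees the current direction $d_k$ and chooses $\lambda_k$. An integer $J\ge1$ is given.

**Algorithm (B)** $\mathrm{Search}(W,\rho)$, for a subspace $W$ of dimension $m$.

Step 1. For $r=\rho,\rho/2,\dots,2^{-J}\rho$, perform *phase $r$*. It consists of $2AG$ blocks of $K_m$ sweeps, with $s=r/G$ and $\lambda=32s/(c_mK_m)$.

Step 2. A *sweep* starts with $V=\{0\}$ and repeats the following $m$ times. Call $\mathrm{Search}(V,s)$. If this call is complete, end the sweep early. If it escapes, add the current direction to the span $V$ and take a step of length $\lambda$ along it.

Escapes are checked on entry to a call and before every step. The outermost active call whose subspace satisfies $\mathrm{dist}(d_k,W)>\nu_{\dim W}$, if there is one, *escapes*. It ends at once, together with all calls inside it. A call that finishes all its phases is *complete*. Thus a call with $W=\{0\}$ escapes immediately, and a call with $W=R^n$ never escapes.

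**Lemma 4.2** *A call $\mathrm{Search}(W,\rho)$ takes at most $C_nJ^m$ steps. Its length is at most $\Gamma_m\rho$ and its energy is at most $\rho^2/G$. Suppose also that the walk is $\eta$-descending and that*

$$\ell(j,k)\le2^{-J}\Gamma\rho\ \Longrightarrow\ d_j^Td_k\ge\tfrac12. \tag{13}$$

*Then a complete call has diameter greater than $\rho$.*

*Proof* We use induction on $m$. The case $m=0$ is empty, and the step count is immediate. Since $\lambda\le s$, a block has length at most $mK_m(\Gamma_{m-1}+1)s\le\Gamma_ms$. Its energy is at most $mK_m(\lambda^2+s^2/G)\le\epsilon s^2$.

Let the *tail from $r$* be the part of the call that starts with phase $r$. Summing over blocks and phases shows that it has length at most $\Gamma_mr$ and energy at most $r^2/G$.

Suppose that a complete call has diameter at most $\rho$. We claim that each tail from $r$ has diameter at most $r$. Assume this for some $r$, and let $z$ be a lowest point of that tail. If a point of phase $r$ lies within $r/8$ of $z$, then (11) keeps all later points within

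$$r\,(1/64+1/G+2\epsilon)^{1/2}\le r/4$$

of $z$. The claim then holds for $r/2$.

Otherwise $r/8<\|y-z\|\le r$ throughout the phase. We show that each block then has diameter at least $s$. If one of its sweeps ends early, this is the induction hypothesis.

Consider instead a full sweep starting at $y$, with directions $d^1,\dots,d^m$. All steps of the call have directions within $\nu_m$ of $W$. So the unit vector along $z-y$ lies within $8\nu_m\Gamma_m=c_m$ of $W$. By the choice of $c_m$, some $d^j$ satisfies $|(z-y)^Td^j|\ge c_mr/8$.

The sweep has length at most $c_mr/16$. At the point $y'$ where $d^j$ is used, we therefore have $|(z-y')^Td^j|\ge c_mr/16$. This inner product is positive, by (10) and $\eta\Gamma<c_m/16$.

Over a block of $K_m$ full sweeps, $\|y-z\|^2$ thus decreases by at least

$$2K_m\lambda\,\frac{c_mr}{16}-\epsilon s^2-2\eta\Gamma^2rs\ge2rs.$$

Since $\|y-z\|\le r$, the block has diameter at least $s$. Lemma 4.1 now gives the phase a diameter of at least $2r$, a contradiction. The claim follows.

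In the last phase, every sweep contains a step of length $\lambda$. By (13), the displacement over this phase is at least $AGK_m\lambda>r$. This contradicts the claim. □

**Corollary 4.1** *Let a walk be produced by repeated calls $\mathrm{Search}(R^n,\delta)$. Suppose that it is $\eta$-descending and satisfies (13) with $\rho=\delta$. Then each complete call contains a point no higher than $y_0$. Suppose further that $\|y_0-z\|\le R$ and*

$$d_k^T(z-y_k)\ge-\eta\,(\ell(0,k)+R)\quad\text{for all }k. \tag{14}$$

*Then at most $4AR/\delta$ calls are completed.*

*Proof* Apply Lemma 4.1 with the complete calls as blocks. This gives the first statement. During $N$ complete calls, (14) gives $\|y_k-z\|^2\le2R^2+4\epsilon N^2\delta^2$. Hence $(N\delta/A)^2\le8R^2+16\epsilon N^2\delta^2$, and $16\epsilon\le1/(2A^2)$. □

*Remark 4.1* The level set is what causes the lower bound. Apply Corollary 4.1 to gradient steps, with $z$ the minimizer, $R\ge\|x_0-z\|$, $\delta=5AR$ and $2^J\ge2L\Gamma\delta/\varepsilon$. Then $\|g_k\|\le\varepsilon$ occurs during the first call, after polylogarithmically many steps. These steps need not satisfy $f_k\le f_0$.

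## 5 Convergence rate

**Theorem 5.1** *For every $n$ there are constants $C_n$ and $\kappa_n$ with the following property. Let $\kappa\ge\kappa_n$ and $M_*=\lceil C_n\kappa^{1/3}(\ln\kappa)^{n+32}\rceil$. There is a line search rule, using $n,\mu,L$ and at most two trial points per iteration, such that for every $f\in\mathcal F$ and every $x_0$,*

$$f_k-f^*\le2^{-\lfloor k/M_*\rfloor}(f_0-f^*). \tag{15}$$

*Its steps satisfy (3) for all $M\ge M_*$ and $\sigma\in(0,\frac12]$.*

In this section $C$ denotes constants depending only on $n$, and $C_0$ denotes absolute constants. We take $\kappa$ large enough in terms of $n$.

### 5.1 The algorithm

We first describe a *stage*, in units where $L=1$ and $\mu=1/\kappa$. It starts at a point $\bar x$ and tries to reach the level $c=f(\bar x)-1$. Put

$$\Lambda=\ln\kappa,\quad N=\lceil\kappa^{1/3}\rceil,\quad \omega=\Lambda^{-9},\quad \delta=\omega^2,\quad J=\lceil\log_2(6\Gamma\kappa^2)\rceil.$$

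A constant $B\ge10A\Gamma$, depending only on $n$, is fixed in the proof of Lemma 5.2.

Two stopping rules apply at every iterate. If $f_k\le c$ or $\|g_k\|\le\kappa^{-1/2}$, the stage stops. Otherwise, if $\|g_k\|>3$, it takes the step $\alpha_k=1$ and stops. So all other steps start from points with $f_k>c$ and $\|g_k\|\le3$.

A *correction with data $(v,b)$* repeats $\mathrm{Search}(R^n,\delta)$ while $\|g_k-v\|>b$, using

$$d_k=-\frac{g_k-v}{\|g_k-v\|},\qquad \alpha_k=\frac{\lambda_k}{\|g_k-v\|}.$$

The iterates still move by (2). The associated walk is $y_k=x_k+v\sum_{i<k}\alpha_i$, where the sum runs over this correction. We always have $b\ge1/\kappa$. Since $\|g_j-g_k\|\le3\ell(j,k)/b$, condition (13) holds.

A *return to the level $c'$* is a correction with data $(0,\kappa^{-1/2})$, ended as soon as $f_k\le c'$.

**Algorithm (C)** A *leg* from the point $a$ with time limit $\bar t$. Its time $t$ is the sum of its accepted step-sizes.

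Step 1. Take the step $\alpha=\delta$.

Step 2. If $t\ge\bar t$, the leg *succeeds* and ends. Otherwise start a *round* at the current point $x$. Put $t^\circ=t$, $v=(a-x)/t^\circ$ and $b=B/t^\circ$.

Step 3. Perform the correction with data $(v,b)$.

Step 4. Take the step $\alpha=\omega t^\circ$ and go to Step 2.

The leg *fails*, and ends at once, if a correction completes more than $4A/\delta$ calls. It also fails if a trial step violates

$$f(x_k-\alpha g_k)+\alpha\|g_k\|^2\le f(\bar x)+1. \tag{16}$$

Such a trial step is not taken.

**Algorithm (D)** A stage. Put $T=0$.

Step 1. If $T\ge\kappa$, perform a return to the level $c$ and stop.

Step 2. Let $a$ be the current point. Run a leg from $a$ with time limit $T/N$, and add its time to $T$.

Step 3. Perform a return to the level $f(a)$ and go to Step 1.

**Lemma 5.1** *Apart from a final unit step, every step of a stage satisfies $f_{k+1}+\alpha_k\|g_k\|^2\le f(\bar x)+2$. If $f(\bar x)-f^*\ge2$, the stage stops within $CN\Lambda^{n+31}$ steps at a point where $f\le c$.*

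We prove the first statement now. In a leg it follows from (16). The first step of a leg always satisfies (16), because $f(a)\le f(\bar x)$.

A return is a $0$-descending walk that starts where $f\le f(\bar x)+1$. By Corollary 4.1, each of its new points lies within $2\Gamma\delta$ of an iterate no higher than its start. Also $\alpha_k\|g_k\|^2\le3\Gamma\delta$. So the left side is at most $f(\bar x)+1+C\delta$, as required.

### 5.2 Comparison with the gradient flow

Assume from now on that $f(\bar x)-f^*\ge2$. Then $\|g\|^2\ge2/\kappa$ wherever $f\ge c$. A final unit step decreases $f$ by more than $4$. So the stage can stop only where $f\le c$, and it remains to count its steps.

Let $\hat f=\max(f,c)$. Let $z_a(t)$ be the gradient flow of $f$ from $a$, stopped at the level $c$. Put $p_a(t)=g(z_a(t))$ before it stops and $p_a(t)=0$ from then on, and put $E_a(t)=\|p_a(t)\|^2$.

This is the subgradient flow of $\hat f$, and we use its standard properties [5]:

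- $p_a(t)\in\partial\hat f(z_a(t))$.
- The distance between two flows is nonincreasing.
- $E_a$ is nonincreasing, and $\hat f(z_a(t))$ decreases at the rate $E_a(t)$.

In particular, $E_a(t)\le1/t$ when $f(a)\le c+1$. We also need the following regularizing estimate (see [2, Chapter 4]):

$$E_a(t)\le\|q\|^2+\|a-u\|^2/t^2\quad\text{for all }u\text{ and }q\in\partial\hat f(u). \tag{17}$$

Indeed, the properties above show that $\frac12t^2E_a(t)+t(\hat f(z_a(t))-\hat f(u))+\frac12\|z_a(t)-u\|^2$ is nonincreasing. By convexity, its last two terms add up to at least $-\frac12t^2\|q\|^2$.

For a leg from $a$ with final time $t_e$, define its *bending* by

$$\beta=\max_\tau\beta(\tau),\qquad \beta(\tau)=\tau\big(E_a(\tau)-E_a(3\tau)\big)^{1/2},$$

where $\tau\in\{\delta/2,\delta,2\delta,\dots\}$ and $\tau\le3t_e$.

**Lemma 5.2** *A leg ends within distance $C\Lambda^{-4}(1+\Lambda\beta)$ of $z_a(t_e)$. If $\beta\le1/\Lambda$, it does not fail.*

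*Proof* We omit the subscript $a$.

*Variation of the flow.* Fix $\tau$ and put $\Delta=\beta(\tau)/\tau$. For $\tau\le s<s'\le3\tau$, let $V(s,s')$ be the mean of $p$ on $[s,s']$. Convexity gives

$$(s'-s)\,p(s)^TV(s,s')\ge\hat f(z(s))-\hat f(z(s'))\ge(s'-s)E(3\tau).$$

Hence $\|p(s)-V(s,s')\|^2\le2\Delta^2$. For $\tau<s\le2\tau$, express $V(s,3\tau)$ through $V(\tau,3\tau)$ and $V(\tau,s)$. This gives $\|p(s)-p(\tau)\|\le6\Delta$. Summing over dyadic $\tau$, we obtain

$$\|p(s)-p(s')\|\le\frac{C_0\beta}s,\qquad E(s)-E(s')\le\frac{C_0\beta^2}{s^2}\qquad(\delta/2\le s\le s'\le3t_e). \tag{18}$$

*Distance from the flow.* Let $X(t)$ interpolate the iterates linearly in time, including a rejected final trial point if there is one. Put

$$D=\max_t\|X(t)-z(t)\|,\qquad Z=1+D+\Lambda\beta.$$

A correction in a leg has length at most $5A\Gamma$, so it takes time at most $5A\Gamma/b\le t^\circ/2$. All times in a round therefore lie in $[t^\circ,2t^\circ]$.

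Fix a round, and put $p^\circ=p(t^\circ)$, $w=Z/t^\circ$ and $e_k=g_k-p^\circ$. We have $t^\circ v=\int_0^{t^\circ}p\,dt+z(t^\circ)-X(t^\circ)$. So (18) and $\|p\|\le3$ give

$$\|v-p^\circ\|\le C_0w. \tag{19}$$

For $s\in[t^\circ/2,3t^\circ]$, (18) gives $\|p^\circ-p(s)\|\le C_0w$ and

$$|(p^\circ-p(s))^Tp^\circ|=\tfrac12\big|\,\|p^\circ-p(s)\|^2+E(t^\circ)-E(s)\big|\le C_0w^2.$$

If $t_k$ is the time of $x_k$, then $x_k-z(s)$ differs from $(s-t_k)p^\circ$ by at most $C_0Z$. Insert this in the monotonicity inequality $(g_k-p(s))^T(x_k-z(s))\ge0$, once with $s=t^\circ/2$ and once with $s=3t^\circ$. The result is

$$|e_k^Tp^\circ|\le C_0w(\|e_k\|+w). \tag{20}$$

During step $k$, monotonicity also gives

$$\tfrac12\tfrac d{dt}\|X(t)-z(t)\|^2\le(t-t_k)\,(g_k-p(t))^Tg_k.$$

By the preceding estimates and $w\le Zb$,

$$(g_k-p(t))^Tg_k\le C_0(\|e_k\|^2+w^2)\le C_0Z^2\max(\|g_k-v\|,b)^2.$$

Over one round, the energy bound of Lemma 4.2 gives

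$$\sum_k\alpha_k^2\max(\|g_k-v\|,b)^2\le(4A/\delta+1)\delta^2+\omega^2B^2\le C\omega^2. \tag{21}$$

There are at most $C\Lambda/\omega$ rounds, and the first step deviates from the flow by at most $6\delta$. Hence $D^2\le C\Lambda\omega Z^2=C\Lambda^{-8}Z^2$. For large $\kappa$ this yields $D\le C\Lambda^{-4}(1+\Lambda\beta)$.

*Absence of failure.* Let $\beta\le1/\Lambda$. Then $D\le C\Lambda^{-4}\le1$ and $w\le3b/B$. Every trial point has value at most $f(a)+3D+\frac12D^2$. By (19), (21), $\|e_k\|\le6$ and $E(t^\circ)\le1/t^\circ$,

$$\alpha_k\|g_k\|^2\le2\alpha_k\|e_k\|^2+2\alpha_kE(t^\circ)\le C\omega.$$

So (16) holds.

Now consider a correction, in which $\|g_k-v\|>b$. By (19) and (20),

$$\|p^\circ-v\|\le\frac{C_0}B\|g_k-v\|,\qquad |e_k^Tv|\le\frac{C_0}B\,b\,\|g_k-v\|.$$

Give the walk the heights $h_k=f_k-x_k^Tp^\circ$. If $h_j\le h_k$, convexity gives $e_k^T(x_j-x_k)\le0$. Therefore

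$$\begin{aligned}(g_k-v)^T(y_j-y_k)&=e_k^T(x_j-x_k)+(t_j-t_k)\,e_k^Tv+(p^\circ-v)^T(y_j-y_k)\\&\le\frac{C_0}B\|g_k-v\|\big(b\,|t_j-t_k|+\|y_j-y_k\|\big).\end{aligned}$$

Each term in the last parentheses is at most $\ell(j,k)$. Choose $B\ge2C_0/\eta$. Then the walk is $\eta$-descending.

Monotonicity gives $e_k^T(z(t^\circ)-x_k)\le0$. So the same calculation, with $z(t^\circ)$ and $t^\circ$ in place of $x_j$ and $t_j$, gives (14) with $R=1$. By Corollary 4.1, at most $4A/\delta$ calls are completed. □

Let leg $i$ start at $a_i$ when $T=T_i$. Let it have time $t_i$ and bending $\beta_i$, and write $E_i=E_{a_i}$.

In the return that follows it, (14) holds with $z=z_{a_i}(t_i)$, because $f(z)\le f(a_i)$. By Lemma 5.2 and Corollary 4.1,

$$\|a_{i+1}-z_{a_i}(t_i)\|\le\pi_i:=C\Lambda^{-4}(1+\Lambda\beta_i), \tag{22}$$

and the return makes at most $C\pi_i/\delta$ calls.

Thus the curve $Y(t)=z_{a_i}(t-T_i)$, $T_i\le t<T_{i+1}$, is a flow with a jump of size at most $\pi_i$ at time $T_{i+1}$. Bending causes jumps, and jumps can cause new bending. The next lemma controls this feedback. It applies to any finite initial sequence of finished legs and their returns, with $P=\sum_i\pi_i$.

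**Lemma 5.3** *For $\theta\ge1/\Lambda$,*

$$\#\{i:\beta_i>\theta\}\le C\Lambda\Big(\frac N{\theta^2}+\frac{\sqrt\Lambda\,P}\theta\Big). \tag{23}$$

*Proof* There are at most $C\Lambda$ possible values of $\tau$. Fix one, and consider the legs with $\tau\le3t_i$ and $\beta_i(\tau)>\theta$.

For these legs $3\tau>1/\Lambda$, so $t_i>\delta$ and hence $t_i\le2T_i/N$. Thus $N\tau/6\le T_i<\kappa$. Their starting times are at least $\tau/3$ apart. Keep every 18th leg, beginning with the first, so that the starting times are at least $6\tau$ apart.

Let $P(s,s']$ be the sum of the $\pi_j$ attached to times in $(s,s']$. Put

$$m_i=\sup_{\zeta\ge\tau}\frac{P(T_i-\zeta,T_i]}\zeta,\qquad \mathcal E(s,t)=E_{Y(s)}(t-s).$$

For $s\le s'\le t'<t$, the flows issued from $Y$ at times $s$ and $s'$ are within $P(s,s']$ of each other at time $t'$. By (17),

$$\mathcal E(s',t)\le\mathcal E(s,t')+\frac{P(s,s']^2}{(t-t')^2}.$$

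For $\tau\le\zeta\le T_i/2$, this gives

$$\mathcal E(T_i-\zeta,T_i-\zeta/2)\le\mathcal E(T_i-2\zeta,T_i-\zeta)+16m_i^2.$$

If also $\zeta<2\tau$, it bounds $E_i(\tau)=\mathcal E(T_i,T_i+\tau)$ by the same right side. Starting from $\zeta=(T_i-s)/2$ and halving at most $C\Lambda$ times, we obtain

$$E_i(\tau)\le\mathcal E\big(s,\tfrac12(s+T_i)\big)+C_1\Lambda m_i^2\qquad(0\le s\le T_i-2\tau), \tag{24}$$

with an absolute constant $C_1$.

Call a kept leg *good* if $C_1\Lambda m_i^2\le\theta^2/(2\tau^2)$. For a good leg, use (24) with $s=0$, and with $s=T_l$ for any earlier kept leg $l$. Since $\beta_i(\tau)>\theta$,

$$0\le E_i(3\tau)\le\min\Big\{\frac{12}{N\tau},\ E_l(3\tau)\Big\}-\frac{\theta^2}{2\tau^2}.$$

So there are at most $24\tau/(N\theta^2)\le144N/\theta^2$ good legs.

The other kept legs are counted by the Hardy–Littlewood covering argument. Take the last one, and an interval $(T_i-\zeta,T_i]$ with $\zeta\ge\tau$ and

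$$P(T_i-\zeta,T_i]>\frac{\zeta\theta}{\tau\sqrt{2C_1\Lambda}}.$$

It contains at most $2\zeta/\tau$ kept starting times. Remove these legs and repeat. The intervals are disjoint, so there are at most $C\sqrt\Lambda P/\theta$ such legs. □

*Proof of Lemma 5.1* It remains to count the steps. Let $S$ be the sum of those $\beta_i$ that exceed $1/\Lambda$. Since $\beta_i\le C\kappa$, summing (23) over the values $\theta=2^j/\Lambda$ gives

$$S\le C\Lambda^2N+C\Lambda^{5/2}P.$$

After the first leg $T=\delta$, and each later successful leg multiplies $T$ by at least $1+1/N$. So at most $CN\Lambda$ legs succeed. By Lemma 5.2, at most $\Lambda S$ legs fail. Then (22) gives

$$P\le C\Lambda^{-3}(N+S).$$

For large $\kappa$, these two inequalities imply $S\le C\Lambda^2N$ and $P\le CN$. Hence there are at most $C\Lambda^3N$ legs.

A leg has at most $C\Lambda^{10}$ rounds, each with at most $C\Lambda^{18}$ calls of at most $C\Lambda^n$ steps. The returns after the legs make at most $CP/\delta$ calls in total. If the stage stops during such a return, we include its $\pi_i$ in $P$, which leaves the estimates valid. If it stops during a leg, that leg is one more to count.

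When $T\ge\kappa$, the flow from $\bar x$ has stopped, since its squared speed is at least $2/\kappa$ until then. The current point is thus within $P$ of a point where $f=c$. By Corollary 4.1, the final return makes at most $1+4AP/\delta$ calls.

The total is at most $CN\Lambda^{n+31}$ steps. □

*Proof of Theorem 5.1* The rule works in cycles, and takes zero steps once $g_k=0$. Let a cycle start with the value $F$. Its first step is $\alpha=1/L$, which decreases $f$ by at least $(F-f^*)/\kappa$.

The cycle then runs stages. At the current point $\bar x$, put $\gamma=(F-f(\bar x))/8$. Measure values in units of $\gamma$ and lengths in units of $\sqrt{\gamma/L}$. Run Algorithm (D), cut off at the step bound of Lemma 5.1.

If the stage ends with $f\le f(\bar x)-\gamma$, start another stage. This multiplies $F-f(\bar x)$ by at least $9/8$, so it happens at most $C\Lambda$ times.

Otherwise end the cycle. In that case Lemma 5.1 shows that $f(\bar x)-f^*<2\gamma$. So the current gap is less than $4\gamma\le\frac12(F-f^*)$.

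Thus a cycle has at most $M_*$ steps and halves the gap. The steps $\alpha=1/L$ satisfy (3) even with $M=0$. All other steps satisfy

$$f_{k+1}+\alpha_k\|g_k\|^2\le f(\bar x)+2\gamma\le F,$$

and $F$ is among the values in (3) when $M\ge M_*$. This proves (3) and (15).

A rejected trial is followed by a step of a return or by the first step of a leg. Neither is ever rejected, so two trial points per iteration suffice. □

## 6 Conclusion

In every fixed dimension $n\ge9$, the best deterministic nonmonotone Armijo rule for steepest descent, with freely chosen memory, needs $\kappa^{1/3+o(1)}$ iterations to halve the objective gap on $\mathcal F$. No deterministic monotone rule does better than order $\kappa^{1/2}$. Accepting increases of $f$ therefore brings a polynomial gain. A memory of order $\kappa^{1/3}\log^{n+32}\kappa$ is enough for the optimal exponent, and no longer memory or better estimate $L_k$ can improve that exponent.

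The rule of Section 5 is not a backtracking scheme. Its constants are far too large for computation, and we report no numerical results. We have not determined the optimal exponent for $2\le n\le8$, for monotone rules or for randomized rules. The least memory that allows the exponent $1/3$ also remains open.
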